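# Ambient Sampling: A Square-Root Threshold for Randomly Inpainted Binary Images, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

Ambient Diffusion trains a denoiser on images that have lost a fraction $p$ of their $n$ pixels. Its authors showed that the ideal denoiser determines the clean distribution, and left open how to turn it into a sampler efficiently. We determine how much an efficient sampler can achieve in the worst case for binary images. Let $m=(1-p)n$. Given an accurate denoiser for a random level of further corruption, a simple sampler produces images that look real on $o(\sqrt m)$ random pixels. Our main result is that this is optimal up to a polylogarithmic factor. If $p$ is bounded away from zero, $m\ge n^{\Omega(1)}$ and $\mathsf{NP}\ne\mathsf{RP}$, then every polynomial-time sampler can be caught, on some distributions, by looking at $\sqrt m\,\mathrm{polylog}\,n$ random pixels. These distributions are identified by a single corrupted sample. Their ambient denoisers are computable in polynomial time, at all noise levels, to any inverse-polynomial mean squared error. The main idea is to write into the image a zero-knowledge proof whose validity is a quadratic function of the pixels.

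## 1 Introduction

In many applications a generative model has to be trained on incomplete data. Ambient Diffusion, due to Daras et al. [1], does this by deleting additional pixels and asking a network to restore them. The optimal network is the conditional expectation of the clean image given a masked, noisy view.

Sampling is less well understood. The samplers in [1] are approximate. Lemma A.3 of [1] shows that the restoration oracle determines the clean distribution whenever the corrupted data do, but the authors leave an efficient algorithm open.

Some features of a distribution, such as the parity of all its pixels, are almost never visible in corrupted data, and no method can be expected to recover them. We therefore ask for much less. We show an inspector about $k$ random pixels of an image, and require only that the inspector cannot tell generated images from real ones. If training images have about $m$ visible pixels, then $k=m$ is the criterion of AmbientGAN [2]. We show that the worst-case limit for efficient samplers is $k\approx\sqrt m$.

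**Prior work on generation from corrupted data.** Adversarial methods [2, 3], consistency training [4] and expectation maximization [5] can recover a clean distribution under identifiability and idealized optimization. These guarantees do not give polynomial running time. Lower bounds for diffusion models such as [6, 7] start from a *clean* score function. Learning to sample can also be hard when samples of the target itself are available [8, 9]. In our examples one clean sample makes the task easy, so the difficulty comes from the corruption.

**Prior work on marginals and zero knowledge.** Two lines of work are closest to ours. Ullman and Vadhan [10] use probabilistically checkable proofs (PCPs) to show that private synthetic data with correct two-way marginals is hard to generate. Related hardness results for moment matching appear in [11]. Our sampler has far more than low-order moments: it has fresh samples with, say, 99% of their pixels intact, and a denoiser for such samples.

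Garg et al. [12] show that zero-knowledge proofs can be sent over an erasure channel, which already suggests hardness at $k=m$ when only samples are given. We need two further properties. The verifier must work with roughly the square root of the number of pixels that the simulator handles. The simulator must also compute posterior means under Gaussian noise of every variance. The idea of hiding a witness behind shares comes from zero-knowledge PCPs and private circuits [13, 14, 15].

**Our contributions.** All results concern random inpainting of binary images.

- We prove that no polynomial-time sampler passes inspection on $\sqrt m\,\mathrm{polylog}\,n$ pixels for all distributions, even with a denoiser of any inverse-polynomial accuracy and with corrupted samples. This assumes $p=\Omega(1)$, $m\ge n^{\Omega(1)}$ and $\mathsf{NP}\neq\mathsf{RP}$. In particular, the reduction of [1] has no efficient implementation that tolerates inverse-polynomial error in the denoiser.
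- For constant $p$, under the randomized Exponential Time Hypothesis, the bound extends to samplers with polynomially many samples and time $\exp(n/\mathrm{polylog}\,n)$.
- We show that the exponent $1/2$ is exact. A variant of the fixed mask sampler of [1] passes inspection on $o(\sqrt m)$ pixels for every distribution, given an accurate denoiser for a random level of further corruption. This part is an application of the known pinning argument [16, 17].

## 2 Background

Let $x_0\sim P$ be an image in $\{0,1\}^n$, and let $x_\sigma=x_0+\sigma\eta$ with $\eta\sim\mathcal N(0,I)$. We identify a diagonal $0/1$ mask with the set of pixels it keeps. The training mask $A$ deletes each pixel independently with probability $p$, and $m=(1-p)n$. A *corrupted sample* is a pair $(A,Ax_0)$.

A *further corruption* is any random mask $\tilde A\subseteq A$ such that $(A,\tilde A)$ is independent of $(x_0,\eta)$. The standard choice deletes each pixel of $A$ with probability $\delta>0$. For this choice, Theorem 4.1 of [1] shows that the loss $\frac12\mathbb E\|A(h(\tilde A,\tilde Ax_\sigma,\sigma)-x_0)\|^2$ is minimized by
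$$h^*(\tilde A,\tilde Ax_\sigma,\sigma)=\mathbb E[x_0\mid \tilde Ax_\sigma,\tilde A].$$
For a model $h$ with values in $[0,1]^n$, put
$$\mathrm{err}(h;\tilde A,\sigma)^2=\mathbb E\|h(\tilde A,\tilde Ax_\sigma,\sigma)-h^*(\tilde A,\tilde Ax_\sigma,\sigma)\|^2 .$$
We call $h$ *$\varepsilon$-accurate* if $\mathrm{err}(h;\tilde A,\sigma)\le\varepsilon$ for every further corruption, including $\tilde A=A$, and every $\sigma\ge0$. An average error is the appropriate notion here. An oracle that is exact on every possible mask would include the clean denoiser, and, as [1] observes, training does not control such rare masks.

For $0<k\le n$, let $B$ be an independent mask that keeps each pixel with probability $k/n$. For $x\sim P$ and $x'\sim Q$, define
$$d_k(P,Q)=\mathrm{TV}\big((B,Bx),\,(B,Bx')\big).$$
This is nondecreasing in $k$. The distance $d_m$ compares corrupted samples, and $d_n$ is total variation.

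We use the following form of the PCP theorem.

**Fact 2.1** ([18], with the occurrence reduction of [19]). *There are constants $\gamma>0$ and $D$ and a polynomial-time map with the following properties. It takes a 3-CNF formula with $\nu$ clauses to one with at most $\nu\log^{O(1)}\nu$ clauses, in which each variable occurs in at most $D$ clauses. It preserves satisfiability. If the input is unsatisfiable, every assignment violates at least a $\gamma$ fraction of the output clauses.*

The randomized Exponential Time Hypothesis (rETH) implies that 3-SAT with $\nu$ clauses has no randomized $2^{o(\nu)}$-time algorithm [20].

## 3 Method

There are two questions to settle.

1. For which $k$ can an ambient denoiser be used to make $d_k$ small efficiently?
2. Can more computation, or direct access to corrupted data, raise this value?

### 3.1 Sampling

The fixed mask sampler of [1] generates the pixels in one mask and fills in the rest with their conditional means. We randomize the size of the mask and round the means. The *random prefix sampler* works as follows.

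1. Draw $J$ uniformly from $\{0,\dots,\lceil m\rceil-1\}$, and order the pixels uniformly at random.
2. Generate the first $J$ pixels one at a time. Each is a Bernoulli variable with the mean that $h$ predicts at $\sigma=0$ from the earlier pixels.
3. Call $h$ once more on these $J$ pixels. Draw all other pixels independently with the predicted means.

This uses masks of many sizes, so the model should be trained with $\delta$ drawn uniformly from $(0,1)$.

### 3.2 Hard distributions

We encode a satisfying assignment in two stages. First we turn it into bits, called *wires*, of which any few reveal nothing. Then we store each wire in the Hamming weight of a block. The missing pixels obscure this weight, but it remains a *linear* function of the image. The constraints on the wires can therefore be tested using pairs of pixels.

**Parameters.** Fix $\alpha>0$ and $0<p_0\le1/4$. Assume that $p\ge p_0$, $m\ge n^\alpha$ and $n$ is large. Set
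$$q=\lceil\log_2n\rceil,\qquad M=q^{20},\qquad K_n=\lfloor m/q^{24}\rfloor .$$
Let $\Phi_n$ be the set of 3-CNF formulas with $K\in[K_n/2,K_n]$ clauses in which every variable occurs in at least one and at most $D$ clauses. For satisfiable $\varphi\in\Phi_n$, fix the lexicographically first satisfying assignment. A sample of $P_\varphi$ is generated as follows.

**Wires.** For each variable, draw $q$ uniform bits, called its *shares*, conditioned on their parity being the value of the variable.

Consider a clause. For its $a$-th literal, let $f^a_1,\dots,f^a_q$ be the shares of the underlying variable, with the first share complemented if the literal is positive. Then $F_a=\sum_if^a_i$ is even exactly when the literal is true.

For each $\tau=(i_1,i_2,i_3)\in[q]^3$, let $z_\tau,z'_\tau,z''_\tau$ indicate that $f^1_{i_1}+f^2_{i_2}+f^3_{i_3}$ lies in $\{3\}$, $\{1,2\}$ and $\{2\}$, respectively. The number $\sum_\tau z_\tau=F_1F_2F_3$ is even. Using fresh randomness, draw a uniform string $g\in\{0,1\}^{q^3}$ of weight $F_1F_2F_3/2$. Thus
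$$f^1_{i_1}+f^2_{i_2}+f^3_{i_3}=3z_\tau+z'_\tau+z''_\tau\quad(\tau\in[q]^3),\qquad\sum_\tau z_\tau=2\sum_i g_i. \tag{3.1}$$
The wires $w_1,\dots,w_N$ are all the shares, together with the bits $z,z',z'',g$ of all the clauses. We have $N\le7Kq^3$.

**Cells.** Form $\lfloor n/R\rfloor\ge m-1$ disjoint *cells* of $R=\lfloor1/(1-p)\rfloor$ pixels. All pixels of a cell will carry the same bit. The mask $A$ misses a cell with probability $p^R$, and
$$p_0\le p^R\le 2/3. \tag{3.2}$$
The upper bound follows from $R(1-p)\ge1/2$. For the lower bound, $R=1$ if $p<1/2$, and $p^R\ge p^{1/(1-p)}\ge1/4$ otherwise.

**Blocks.** Give each wire $j$ a *block* of $2M$ cells. Fill it with a uniformly random string of weight $M+w_j$, independently across blocks given $w$.

Finally, write a description of $\varphi$ with $O(K_nq)$ bits into a header, repeating each bit in $q^2$ cells. The blocks and header use $O(m/q)$ cells, so they fit. All remaining pixels are zero.

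**Energy.** For an arbitrary vector $u$ of cell bits, let the integer $w_j(u)$ be the weight of block $j$ minus $M$. Define
$$\mathcal E(u)=\sum_{j=1}^N w_j(u)\big(w_j(u)-1\big)+\sum_{\text{equations (3.1)}}(\text{left side}-\text{right side})^2, \tag{3.3}$$
where the equations of all clauses are evaluated at $w(u)$. This is a quadratic polynomial in $u$, and it is defined for unsatisfiable $\varphi$ too. Every term is a nonnegative integer, and $\mathcal E=0$ on samples of $P_\varphi$.

## 4 Theory

We state the guarantee for the sampler first and then the matching lower bound. The proofs are in the Appendix.

**Theorem 4.1.** *Let $P$ be any distribution on $\{0,1\}^n$, and let $0\le p<1$. Suppose that $\mathrm{err}(h;\tilde A,0)\le\varepsilon$ when $\tilde A$ is formed with $\delta$ uniform on $(0,1)$. The random prefix sampler calls $h$ at most $\lceil m\rceil$ times, and its output law $Q$ satisfies*
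$$d_k(P,Q)\le\frac{k}{2\sqrt m}+2n^2\varepsilon\qquad(0<k\le n).$$

In the next theorem, a *sampler* is any randomized algorithm that receives $n$, $\varphi$ and polynomially many independent corrupted samples of $P_\varphi$, and outputs a point of $\mathbb R^n$. Its running time includes any training that it does.

**Theorem 4.2.** *There is an absolute constant $c$ with the following property. Let $p=p(n)$ be rational and computable in time $\mathrm{poly}(n)$, with $p\ge p_0$ and $m\ge n^\alpha$. The distributions $P_\varphi$, defined for all large $n$, satisfy the following.*

*(a) **They are identifiable.** One corrupted sample reveals $\varphi$, and hence determines $P_\varphi$, with probability $1-n^{-\omega(1)}$. Given one clean sample, one can sample from $P_\varphi$ in polynomial time.*

*(b) **Ambient denoising is easy.** For every constant $C$, there is a polynomial-time algorithm that, given $\varphi$, evaluates a denoiser that is $n^{-C}$-accurate for $P_\varphi$ when $n$ is large.*

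*(c) **Sampling is hard.** Assume $\mathsf{NP}\ne\mathsf{RP}$. For every polynomial-time sampler and infinitely many $n$, there is a satisfiable $\varphi\in\Phi_n$ on which its output law $Q$ satisfies*
$$d_k(P_\varphi,Q)\ge1-\frac{m\log^cn}{k^2}\qquad(0<k\le m).$$
*The distinguishing test runs in polynomial time given $\varphi$.*

*(d) If $p$ is constant and rETH holds, the conclusion of (c) holds for all samplers that run in time $\exp(n/\log^cn)$.*

Since the sampler knows $\varphi$, it has the code of the denoisers in (b). The lower bound therefore covers arbitrary guidance terms, adaptive choices of masks and inspection of the model's internals. It also covers methods that discard the denoiser and train a GAN or run expectation maximization.

For example, suppose that only 1% of the pixels are missing. With an accurate denoiser, polynomial time suffices to pass inspection on $o(\sqrt n)$ pixels. Under rETH, nearly exponential time does not suffice for $\sqrt n\log^cn$ pixels, although each training image shows about $0.99n$.

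**Limitations.** The lower bound is a worst-case asymptotic statement. We have not optimized $c$, we run no experiments, and we make no claim about natural images. The denoisers in (b) are accurate on average, and the theorem does not cover an oracle that is also exact on inputs of negligible probability. Theorem 4.1 uses binary pixels and a random $\delta$, whereas the experiments in [1] use a fixed $\delta$. We leave open the polylogarithmic gap, and the thresholds for block inpainting and Gaussian measurements.

## A Proofs

### A.1 The sampler

*Proof of Theorem 4.1.* First take $h=h^*$. Let $a_j$ be the conditional entropy $H(x_i\mid x_W)$ under $P$, averaged over a uniform $j$-set $W$ and a uniform $i\notin W$. Put $a_j=0$ for $j\ge n$. This sequence is nonincreasing and lies in $[0,\ln2]$.

Let $W$ be the set of the first $J$ pixels. Compare the law of $(W,B,x_{W\cup B})$ for a real image, independent of $W$, with its law under the sampler. The pixels in $W$ have the same law in both cases. Given $W$ and $\kappa=|B\setminus W|$, the set $B\setminus W$ is uniform. By the chain rule, the relative entropy of the first law with respect to the second is
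$$\mathbb E\sum_{l=0}^{\kappa-1}(a_J-a_{J+l})\le\mathbb E\sum_{l=0}^{|B|-1}(a_J-a_{J+l}).$$
Telescoping gives $\mathbb E(a_J-a_{J+l})\le l\ln2/m$. Since $B$ is independent of $J$ and $\mathbb E[|B|(|B|-1)]\le k^2$, the relative entropy is at most $k^2\ln2/(2m)$. Pinsker's inequality gives $d_k\le k/(2\sqrt m)$.

Now consider a general $h$. When $\delta$ is uniform, $|\tilde A|$ is uniform on $\{0,\dots,|A|\}$ given $A$. A binomial variable with mean $m$ is at least $\lfloor m\rfloor$ with probability at least $1/2$. Hence $\Pr[|\tilde A|=j]\ge1/(2n+2)$ for every $j\le\lfloor m\rfloor$.

On a uniform mask of such a size, it follows that
$$\mathbb E\|h-h^*\|_1\le\sqrt{n(2n+2)}\,\varepsilon\le2n\varepsilon.$$
Couple the runs with $h$ and $h^*$ until they first disagree. There are at most $n$ calls, so they disagree with probability at most $2n^2\varepsilon$. ∎

### A.2 Computing the denoiser without the assignment

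Put
$$\Delta=15Dq^3,\qquad\lambda=\frac1{10\Delta^3}.$$
A share *involves* its variable, and a wire of a clause involves the variables of that clause. Two wires are *adjacent* if they involve a common variable. For a set $S$ of wires, let $\Gamma(S)$ consist of $S$ and its neighbors, and write $w^S=\prod_{j\in S}w_j$.

Each variable is involved in at most $q+4Dq^3$ wires, so $|\Gamma(S)|\le\Delta|S|$. The wires in $S$ are independent of the wires outside $\Gamma(S)$, because the two groups are generated from disjoint sources of randomness.

**Lemma A.1 (Local moments).** *If $3|S|<q$, then $\mathbb E\,w^S$ can be computed from $\varphi$ in time $\Delta^{O(|S|)}\mathrm{poly}(n)$.*

*Proof.* Each wire $z_\tau,z'_\tau,z''_\tau$ is a polynomial of degree at most three in three shares. Given the shares, the strings $g$ of different clauses are independent. A product of $l$ distinct bits of one such string has conditional mean
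$$\prod_{i=0}^{l-1}\frac{F_1F_2F_3/2-i}{q^3-i}.$$
So $\mathbb E[w^S\mid\text{shares}]$ is a product of $|S|$ explicit polynomials, each of degree at most three and with $O(q^3)$ monomials. Expand this product. Each resulting monomial contains some number $d<q$ of distinct shares. These are independent uniform bits whatever the assignment is, so the monomial has mean $2^{-d}$. ∎

Fix a further corruption and a noise level. Let $Y_j$ consist of $\tilde A$ and the entries of $\tilde Ax_\sigma$ in block $j$. Let $L_j(b)$ be the likelihood of $Y_j$ given $w_j=b$, and put $\lambda_j=L_j(1)/L_j(0)-1$.

**Lemma A.2 (Blocks leak little).** *Uniformly over further corruptions and $\sigma\ge0$, we have $\Pr[|\lambda_j|>\lambda]\le e^{-\Omega(q^2)}$.*

*Proof.* Write $\Pr_b$ for probability given $w_j=b$. Let $X$ consist of $A$, $\tilde A$ and the bits of those cells of block $j$ that $A$ meets. Let $r$ be the number of missed cells in the block, and let $\xi$ be $M$ minus the number of observed cells equal to one.

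Given the masks and $w_j=b$, the observed pattern has probability $\binom r{\xi+b}/\binom{2M}{M+b}$. The likelihood ratio of $X$ is therefore
$$\frac{r-\xi}{\xi+1}\cdot\frac{M+1}{M}.$$
Call $X$ *typical* if $r\ge p_0M$ and $|\xi-r/2|\le\lambda r/20$. Since $1/M=o(\lambda)$, the ratio lies in $[1-\lambda/2,1+\lambda/2]$ for typical $X$.

By (3.2), $r$ is binomial with mean at least $2p_0M$. Given the masks and $w_j=b$, the variable $\xi+b$ is hypergeometric with mean $r(M+b)/(2M)$. So the conditional mean of $\xi$ is within $1$ of $r/2$. Hoeffding's inequality also holds for sampling without replacement. It shows that, for either $b$, the probability that $X$ is atypical is at most
$$\beta=e^{-\Omega(\lambda^2M)}=e^{-\Omega(q^2)}.$$

We pass from $X$ to $Y_j$ by an argument familiar from differential privacy [21]. The observation $Y_j$ is obtained from $X$ by a random map that does not depend on $b$. Hence every event $E$ determined by $Y_j$ satisfies
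$$(1-\lambda/2)\Pr\nolimits_0(E)-\beta\le\Pr\nolimits_1(E)\le(1+\lambda/2)\Pr\nolimits_0(E)+\beta.$$
For $E=\{\lambda_j>\lambda\}$ we also have $\Pr_1(E)\ge(1+\lambda)\Pr_0(E)$. This gives $\Pr_0(E)\le2\beta/\lambda$ and $\Pr_1(E)\le4\beta/\lambda$. For $E=\{\lambda_j<-\lambda\}$ we have $\Pr_1(E)\le(1-\lambda)\Pr_0(E)$, so both probabilities are at most $2\beta/\lambda$. The total is at most $6\beta/\lambda=e^{-\Omega(q^2)}$. ∎

It remains to combine the weak evidence from all $N$ blocks. For $U\subseteq[N]$ and $j\notin U$, define
$$Z(U)=\mathbb E\prod_{i\in U}(1+\lambda_iw_i),\qquad G(U,j)=\frac{\mathbb E\big[w_j\prod_{i\in U}(1+\lambda_iw_i)\big]}{Z(U)}.$$
Here the $\lambda_i$ are fixed numbers, and the expectations are over the wires. We use a truncated recursion in the style of correlation decay and polymer expansions [22, 23].

**Lemma A.3 (Combining the blocks).** *Suppose that $|\lambda_i|\le\lambda$ for all $i$, and let $s\ge0$ be an integer with $3s<q$. Given $\varphi$ and the $\lambda_i$, one can compute $G(U,j)$ to within $\Delta^{-s}$ in time $\Delta^{O(s)}\mathrm{poly}(n)$.*

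*Proof.* All weights are positive, so $G(U,j)\in[0,1]$. Expand the numerator over subsets $T\subseteq U$, and group the terms by the connected component $S$ of $j$ in $T\cup\{j\}$. The rest of $T$ is an arbitrary subset of $U\setminus\Gamma(S)$, whose wires are independent of those in $S$. Therefore
$$G(U,j)=\sum_{\substack{S\text{ connected}\\ j\in S\subseteq U\cup\{j\}}}\Big(\prod_{i\in S\setminus\{j\}}\lambda_i\Big)\,\mathbb E[w^S]\,\frac{Z(U\setminus\Gamma(S))}{Z(U)}. \tag{A.1}$$
List $U\cap\Gamma(S)$ as $i_1,\dots,i_r$, where $r\le\Delta|S|$, and put $U_a=U\setminus\{i_1,\dots,i_a\}$. Since $Z(U_{a-1})=Z(U_a)(1+\lambda_{i_a}G(U_a,i_a))$, we have
$$\frac{Z(U\setminus\Gamma(S))}{Z(U)}=\prod_{a=1}^r\frac1{1+\lambda_{i_a}G(U_a,i_a)}. \tag{A.2}$$
Set $G_0=0$. For $s\ge1$, define $G_s$ by keeping the terms with $|S|\le s$ in (A.1), using $G_{s-|S|}$ in place of $G$ in (A.2), and clipping the result to $[0,1]$. Lemma A.1 supplies all the moments needed.

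A connected set of size $\ell$ that contains $j$ is the vertex set of a walk of $2(\ell-1)$ steps from $j$. So there are at most $\Delta^{2(\ell-1)}$ such sets, and they can be listed by listing walks. Their coefficients in (A.1) have total absolute value at most $(\Delta^2\lambda)^{\ell-1}=(10\Delta)^{1-\ell}$.

View (A.2) as a function of the $r\le\Delta\ell$ values of $G$, each in $[0,1]$. Since $(1-\lambda)^{-2\Delta}\le2$, this function is at most $2^\ell$, and each partial derivative has absolute value at most $\lambda2^\ell$.

We show by induction that $|G_s-G|\le\Delta^{-s}$ for all $U$ and $j$. This is clear for $s=0$. For $s\ge1$,
$$\begin{aligned}|G_s-G|&\le\sum_{\ell=1}^s(10\Delta)^{1-\ell}\cdot\Delta\ell\cdot\lambda2^\ell\cdot\Delta^{\ell-s}+\sum_{\ell>s}(10\Delta)^{1-\ell}2^\ell\\&\le\Delta^{-s}\Big(\sum_{\ell\ge1}\ell5^{-\ell}+2\sum_{i\ge1}5^{-i}\Big)=\tfrac{13}{16}\Delta^{-s}.\end{aligned}$$
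The number $T_s$ of recursive calls satisfies $T_0=1$ and $T_s\le1+\sum_{\ell=1}^s\ell\Delta^{2\ell-1}T_{s-\ell}$. By induction $T_s\le\Delta^{3s}$, which gives the running time. ∎

*Proof of Theorem 4.2(a).* By (3.2), all copies of a given header bit are missed with probability at most $(2/3)^{q^2}$. A union bound gives the first claim. A clean sample reveals the header and all the wires, and hence the assignment. One can then run the construction of Section 3.2. ∎

*Proof of Theorem 4.2(b).* Pixels outside the blocks are known from $\varphi$. For a cell $v$ and input $y$, let
$$\theta_v(b)=\prod_{i\in v\cap\tilde A}e^{-(y_i-b)^2/2\sigma^2}.$$
At $\sigma=0$, use instead the indicator that all these $y_i$ equal $b$. Up to a factor independent of $b$, the likelihood $L_j(b)$ is $\binom{2M}{M+b}^{-1}$ times the coefficient of $\zeta^{M+b}$ in $\prod_v(\theta_v(0)+\theta_v(1)\zeta)$, where $v$ ranges over the cells of block $j$. Forcing one cell to equal one in this product gives the mean $\mu_i(b)=\mathbb E[(x_0)_i\mid Y_j,w_j=b]$ for each pixel $i$ of the block. All these quantities are computable in polynomial time.

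Given the wires and the masks, the blocks are independent. So when all $|\lambda_j|\le\lambda$, the posterior of $w$ is its prior reweighted by $\prod_j(1+\lambda_jw_j)$. For a pixel $i$ in block $j$, this gives
$$h_i^*=(1-\pi_j)\mu_i(0)+\pi_j\mu_i(1),\qquad\pi_j=\frac{(1+\lambda_j)G}{1+\lambda_jG},\qquad G=G([N]\setminus\{j\},j).$$

Define $h$ by the same formula, with every $\lambda_j$ clipped to $[-\lambda,\lambda]$ and with $G_s$ in place of $G$. Ratios $0/0$ are set to zero. Take $s=\lceil(C+2)\ln n/\ln\Delta\rceil$. Then $3s<q$ for large $n$, and $\Delta^{O(s)}$ is polynomial in $n$.

The map $G\mapsto\pi_j$ is $2$-Lipschitz, and both $h$ and $h^*$ take values in $[0,1]^n$. Lemmas A.2 and A.3 therefore give
$$\mathrm{err}(h;\tilde A,\sigma)^2\le n\big(4\Delta^{-2s}+Ne^{-\Omega(q^2)}\big)=o(n^{-2C}).$$

Finite precision causes no difficulty. The quantities $L_j$ and $\mu_i$ are built from nonnegative numbers by sums, products and quotients, and the recursion has depth at most $s$ with Lipschitz steps. At rational inputs, floating-point arithmetic with polynomially many bits makes the rounding error exponentially small. ∎

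**Corollary A.4 (Simulating the training data).** *For every constant $C$, a polynomial-time algorithm given only $\varphi$ produces a corrupted sample of $P_\varphi$ up to total variation $n^{1-C}$, for large $n$.*

*Proof.* Draw $A$ and generate its pixels in increasing order. Each is a Bernoulli variable with the mean that $h$ predicts at $\sigma=0$ from the earlier pixels. With $h^*$ in place of $h$, this is exact. For each $l$, the first $l-1$ pixels of $A$ (or all of $A$, if it has fewer) form a further corruption. So, in a coupling with the exact procedure, the first disagreement occurs at step $l$ with probability at most $n^{-C}$. ∎

These algorithms never use a satisfying assignment. They are defined, and have the same running time, for unsatisfiable $\varphi\in\Phi_n$.

### A.3 The test

Put $\Theta=\gamma K/D$, so that $\Theta\ge m/q^{O(1)}$.

**Lemma A.5 (Soundness).** *If some vector $u$ of cell bits has $\mathcal E(u)<\Theta$, then some assignment violates fewer than $\gamma K$ clauses of $\varphi$.*

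*Proof.* Give each variable the parity of the sum of its shares in $w(u)$. Consider a clause, and suppose that the terms of (3.3) vanish for its equations, its wires and the shares of its variables.

All these wires are then bits. The first equation of (3.1) forces $z_\tau=f^1_{i_1}f^2_{i_2}f^3_{i_3}$. The second forces $F_1F_2F_3$ to be even, so the clause is satisfied.

Every violated clause can thus be charged to one of these terms that is at least $1$. No term is charged more than $D$ times. ∎

Given any $x\in\mathbb R^n$, define a random vector $u(x)$ as follows. Choose a uniform representative pixel in each cell, independently, and round its value to the nearest bit.

**Lemma A.6 (Testing with few pixels).** *For $0<k\le m$ there is a randomized polynomial-time test of $(B,Bx)$, and a number $\epsilon_k\le q^{O(1)}m/k^2$, with the following properties. If $x\sim P_\varphi$, the test accepts with probability at least $1-\epsilon_k$. For any law of $x$, it accepts with probability at most $\Pr[\mathcal E(u(x))<\Theta]+\epsilon_k$.*

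*Proof.* Let $O$ be the set of cells that $B$ meets. Cells belong to $O$ independently, each with probability
$$\rho=1-(1-k/n)^R\ge1-e^{-k/(2m)}\ge\frac k{4m}.$$
In each cell of $O$, the test chooses a uniform pixel among those kept by $B$. For the analysis, choose a uniform pixel in each other cell. By symmetry, these representatives are uniform and independent of $O$. So the test sees the restriction to $O$ of a copy $u$ of $u(x)$ that is independent of $O$.

Write $\mathcal E(u)=\sum_{|S|\le2}c_Su^S$ in multilinear form. The test computes
$$\widehat{\mathcal E}=\sum_{|S|\le2}c_Su^S\rho^{-|S|}\mathbf 1\{S\subseteq O\}$$
and accepts if $\widehat{\mathcal E}<\Theta/2$. Given $u$, this estimator has mean $\mathcal E(u)$.

Each term of (3.3) contains $O(q^3)$ wires, each wire occurs in $O(q^2)$ terms, and each block has $2q^{20}$ cells. Hence every nonconstant coefficient has size $q^{O(1)}$, and each cell occurs in $q^{O(1)}$ monomials.

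Given $u$, each summand of $\widehat{\mathcal E}$ has variance at most $q^{O(1)}\rho^{-2}$, and summands with no common cell are independent. The blocks contain at most $m$ cells, so the variance of $\widehat{\mathcal E}$ is at most $mq^{O(1)}\rho^{-2}$. By Chebyshev's inequality,
$$\Pr\big[\,|\widehat{\mathcal E}-\mathcal E(u)|\ge\Theta/2\;\big|\;u\,\big]\le\frac{mq^{O(1)}}{\rho^2\Theta^2}\le\frac{q^{O(1)}m}{k^2}.$$
Both claims follow, since $\mathcal E(u)=0$ under $P_\varphi$. ∎

### A.4 Reduction

*Proof of Theorem 4.2(c).* Consider a polynomial-time sampler that uses at most $n^b$ corrupted samples, and let $x$ be its output. We claim that for infinitely many $n$, some satisfiable $\varphi\in\Phi_n$ has
$$\Pr[\mathcal E(u(x))<\Theta]<1/n. \tag{A.3}$$

Suppose not. We decide whether a 3-CNF formula $\psi$ with $\nu$ clauses is satisfiable as follows.

1. Apply Fact 2.1 to $\psi$. Choose $n$ so that $K_n$ is at least the number of clauses of the result. Since $m\ge n^\alpha$, we can take $n=\mathrm{poly}(\nu)$.
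2. Take as many disjoint copies of the result as fit in $K_n$ clauses. This gives $\varphi\in\Phi_n$, and preserves both satisfiability and the gap $\gamma$.
3. Simulate $n^b$ corrupted samples using Corollary A.4 with $C=b+3$.
4. Run the sampler on these samples, enforcing its time bound. Accept if it outputs an $x$ with $\mathcal E(u(x))<\Theta$.

If $\psi$ is unsatisfiable, Lemma A.5 shows that we never accept. If $\psi$ is satisfiable, the simulated samples are jointly within $n^{-2}$ of real ones, so we accept with probability at least $1/n-1/n^2$. Repeating $O(n)$ times puts 3-SAT in $\mathsf{RP}$. This proves the claim.

For $n$ and $\varphi$ satisfying (A.3), Lemma A.6 gives
$$d_k(P_\varphi,Q)\ge1-2\epsilon_k-1/n.$$
Since $k\le m$, we have $1/n\le m/k^2$. The stated bound follows for a large enough absolute constant $c$. ∎

*Proof of Theorem 4.2(d).* For constant $p$, the size bound in Fact 2.1 lets us take $n=\lceil\nu\log^{c'}\nu\rceil$ in the reduction, where $c'$ is an absolute constant and $\nu$ is large. Enlarge $c$ so that $c>c'$. If (A.3) failed for all large $n$ and all satisfiable $\varphi\in\Phi_n$, we could decide 3-SAT in randomized time
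$$\mathrm{poly}(n)\exp\big(O(n/\log^cn)\big)=2^{o(\nu)},$$
contradicting rETH. Lemma A.6 then gives the same conclusion as in (c). ∎
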